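# Learning the Convex Transport Discrepancy on Arbitrary Metric Spaces: A Sharp Log-Star Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of Gromov–Wasserstein transport compares two spaces through the Hilbert–Schmidt norm of a commutator. Its known statistical guarantees depend on the dimension of the spaces. We show that, unlike the Gromov–Wasserstein distance, the relaxed discrepancy can be learned uniformly over all compact metric measure spaces of diameter at most one, and we find the exact rate. The worst-case expected discrepancy between a space and its $n$-point sample is $(1/4+o(1))/\log^* n$, where $\log^*$ is the iterated logarithm. No other $n$-point approximation does better. The minimax error for estimating the discrepancy to a known space is $(1/8+o(1))/\log^* n$, and the optimal value of the fused objective has minimax rate $(\log^* n)^{-2}$.

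## 1 Introduction

The Gromov–Wasserstein (GW) distance [Mémoli, 2011] and its fused version [Vayer et al., 2020] align two spaces by matching pairwise distances. In practice they are computed from samples. The resulting error is now understood for Euclidean spaces and manifolds [Zhang et al., 2024, Leung et al., 2026], and it deteriorates with the dimension. Over all spaces of bounded diameter, it does not tend to zero.

Chung [2025] replaces the GW term by a convex penalty. If $D_{\mathcal X}$ is the integral operator of the distance and $T_\pi$ is the conditional expectation operator of a coupling, the associated discrepancy is

$$\Delta(\mathcal X,\mathcal Y)=\inf_\pi\|D_{\mathcal X}T_\pi-T_\pi D_{\mathcal Y}\|_{\rm HS}.$$

That work states an error bound on manifolds. Chung et al. [2026] prove a risk bound on compact spaces under a stability assumption on an optimal plan. Both analyses pass through the Wasserstein distance between a measure and its sample, so neither is uniform over spaces.

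**This paper.** We ask whether the relaxation needs a dimension assumption at all. It does not, and the cost of dropping the assumption can be computed exactly:

$$\sup_{\operatorname{diam}\mathcal X\le1}\mathbb E\,\Delta(\mathcal X,\hat{\mathcal X}_n)=\frac{1/4+o(1)}{\log^* n}.$$

Thus the sample size that guarantees accuracy $\varepsilon$ on every space is a tower of twos of height $(1/4+o(1))/\varepsilon$.

**Geometric mechanism.** Group points by their mean distance to the space, then by their mean distances to the resulting groups, and so on. Each round exponentiates the number of groups, so a sample resolves about $\log^* n$ rounds. Each round defines a coupling, and the commutators of these couplings are almost orthogonal. Averaging the couplings therefore reduces the penalty. The constant $1/4$ comes from the triangle inequality.

**Earlier work.** The equation $D_{\mathcal X}T=TD_{\mathcal Y}$ defines fractional isomorphism, which Grebík and Rocha [2022] characterize by iterated degree refinement. Böker [2021] measures its failure in the operator and cut norms. For those norms, graphon sampling [Borgs et al., 2008] gives a uniform rate that is a power of $1/\log n$, but this does not bound the Hilbert–Schmidt norm.

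Tower lower bounds for regular partitions go back to Gowers [1997], and Fox and Lovász [2017] obtain the right order of the height. The closest result is that of Garbe and Hladký [2024]: partitions with nearly constant degrees can require height $\Omega(\varepsilon^{-1/3})$. Our construction borrows exponentially growing layers from Gowers, and oriented layers with a degree-based seed from Garbe and Hladký. Their arguments concern partitions. Ours must handle all couplings and lose no constant factor.

**Contributions.**

1. **A sharp universal rate.** We determine the worst-case sampling error, approximation error and minimax risk for $\Delta$, including their constants (Theorem 1).
2. **The fused objective.** Its optimal value has minimax rate $(\log^* n)^{-2}$, with no density, smoothness or stability assumption (Theorem 2).
3. **Two tools.** We construct low-rank Markov operators that almost commute with the distance operator (Lemmas 1 and 2), and give a certificate that bounds the penalty of every coupling from below (Lemma 3).

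**Organization.** Section 2 develops the tools. Section 3 states the statistical results, and Section 4 compares them with GW. Longer proofs are in the appendix.

## 2 Methodology

**Notations.** A *space* $\mathcal X=(S,d,\mu)$ is a compact metric space of diameter at most $1$ with a Borel probability measure. We write $|\mathcal X|$ for the size of its support and $\hat{\mathcal X}_n=(S,d,\hat\mu)$ for the empirical space of $n$ independent samples.

Fix a continuous, monotone, nonconstant $\kappa:[0,1]\to[0,1]$ and let $K=\kappa\circ d$. The introduction used $\kappa(t)=t$. We identify kernels with their integral operators, so $D_{\mathcal X}=K$, and $\|\cdot\|_{\rm HS}$ is the $L^2$ norm of a kernel. Put

$$s_\kappa=\tfrac12\max_{0\le t\le1/2}|\kappa(2t)-\kappa(t)|.$$

Continuity at $0$ gives $s_\kappa>0$. For $\kappa(t)=t$ we have $s_\kappa=1/4$.

For a coupling $\pi\in\Pi(\mu,\nu)$, let $(T_\pi g)(x)=\mathbb E_\pi[g(Y)\mid X=x]$. These *Markov operators* are contractions, and they are closed under adjoints, products and convex combinations. The kernel of $D_{\mathcal X}T_\pi-T_\pi D_{\mathcal Y}$ is a difference of two conditional means in $[0,1]$, so its norm is at most $1$.

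Define $\Delta_{\rm op}$ in the same way as $\Delta$, using the operator norm. Both satisfy the triangle inequality, because

$$DTT'-TT'D''=(DT-TD')T'+T(D'T'-T'D'').\tag{1}$$

For a finite measurable partition $\mathcal P$, the operator $P$ averages over its cells. We write $[A,B]=AB-BA$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^* x$ be the least $j$ with $x\le\operatorname{tow}(j)$. All $o(1)$ terms are uniform over spaces.

**Smoothing by refinement.** The upper bounds come from the following operators.

**Definition 1** (Smoothing operators). *Fix an integer $m\ge2$ and a finite partition $\mathcal P_0$. Cut $[0,1]$ into $m^3$ equal intervals. Obtain $\mathcal P_{k+1}$ by refining $\mathcal P_k$ according to the intervals containing the potentials*

$$x\mapsto\frac1{\mu(A)}\int_AK(x,z)\,\mu(dz),\qquad A\in\mathcal P_k,\ \mu(A)>0.$$

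*Define the self-adjoint Markov operators*

$$R_1=\frac1m\sum_{k=0}^{m-1}P_k,\qquad R_2=\sum_{k=0}^{m-1}\frac{2k+1}{m^2}P_k.$$

**Lemma 1.** *Let $\sigma=\|K-P_0KP_0\|_{\rm HS}$, so that $\sigma\le1/2$. Both operators have rank at most $N=|\mathcal P_m|$, and*

$$\log^*N\le m+\log^*(4m^6|\mathcal P_0|^2).$$

*Moreover:*

*(a) $\|[K,R_1]\|_{\rm HS}\le\sigma/m+2m^{-3}$.*

*(b) For every Hilbert–Schmidt operator $\Gamma$ and contraction $T$ from a Hilbert space into $L^2(\mu)$,*

$$\|R_2\Gamma+[K,R_2]T\|_{\rm HS}\le\big(\|\Gamma\|_{\rm HS}^2+m^{-2}\big)^{1/2}+\tfrac12m^{-2}+4m^{-3}.$$

*Proof.* See Appendix A.1. □

Averaging nested projections is the classical construction of quasicentral approximate units [Arveson, 1977]. Here the projections are couplings and their ranks are controlled. Part (b), in the spirit of the IMS localization formula [Cycon et al., 1987], says that smoothing raises any squared penalty by only $O(m^{-2})$. The triangle inequality would give $O(m^{-1})$.

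When the kernel is a metric, $\sigma$ can be reduced to nearly $1/4$.

**Lemma 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every space has a partition with at most $C_\varepsilon$ cells and $\|d-PdP\|_{\rm HS}\le1/4+\varepsilon$.*

*Proof.* See Appendix A.2. □

The proof bounds the side lengths of a box of metrics. The extremal box has all distances in $[1/2,1]$. The same box governs the volume of the metric polytope [Kozma et al., 2021].

**Proposition 1.** *Let $\kappa(t)=t$. If $\Delta_{\rm op}(\mathcal X,\mathcal Y)\le\rho$, then, as $\rho\to0$,*

$$\Delta(\mathcal X,\mathcal Y)\le\frac{1/4+o(1)}{\log^*(1/\rho)}.$$

*For general $\kappa$, the bound holds with $1/2$ in place of $1/4$.*

*Proof.* Fix $\varepsilon$ and take $\mathcal P_0$ from Lemma 2. For general $\kappa$, take the trivial partition. Let $\ell=\log^*(1/\rho)$ and $m=\ell-\lceil\sqrt\ell\rceil$. For small $\rho$, Lemma 1 gives $N\le1/\rho$. Choose a Markov operator $T$ with $\|KT-TD_{\mathcal Y}\|_{\rm op}\le2\rho$. By (1) and $\|R_1\|_{\rm HS}\le\sqrt N$,

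$$\|KR_1T-R_1TD_{\mathcal Y}\|_{\rm HS}\le\sigma/m+2m^{-3}+2\sqrt\rho.$$

Let $\rho\to0$, and then $\varepsilon\to0$. □

**Certificates for lower bounds.** Given $\pi\in\Pi(\mu,\nu)$, draw $Y\sim\nu$ and then draw $X,X'$ independently from $\pi(\cdot\mid Y)$. For bounded kernels $A,B$ on $S$, define

$$\langle A,B\rangle_\pi=\mathbb E\int A(X,z)B(X',z)\,\mu(dz)=\langle T_\pi^*A,T_\pi^*B\rangle_{\rm HS}.$$

**Lemma 3.** *Let $W$ and $L$ be bounded symmetric kernels on the first and second space, and let $G$ be a bounded antisymmetric kernel on the first. Then*

$$|\langle W,G\rangle_\pi|\le\|WT_\pi-T_\pi L\|_{\rm HS}\,\langle G,G\rangle_\pi^{1/2}.$$

*Proof.* Write $T=T_\pi$ and $\Gamma=WT-TL$, so that $T^*W=LT^*+\Gamma^*$. Since $TLT^*$ is symmetric, $\langle LT^*,T^*G\rangle_{\rm HS}=\operatorname{Tr}(TLT^*G)=0$. Apply Cauchy–Schwarz to $\langle\Gamma^*,T^*G\rangle_{\rm HS}$. □

Neither inner product involves $L$. This lets us treat every competing geometry at once.

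**Proposition 2.** *For every $n$ there is a finite space $\mathcal X$ such that, as $n\to\infty$,*

$$\inf_{|\mathcal Y|\le n}\Delta(\mathcal X,\mathcal Y)\ge\frac{s_\kappa-o(1)}{\log^* n}.$$

*Proof.* See Appendix A.3. □

## 3 Uniform Consistency

**Theorem 1.** *Let $\kappa(t)=t$ and $n\to\infty$.*

*(a) Both*

$$\sup_{\mathcal X}\mathbb E\,\Delta(\mathcal X,\hat{\mathcal X}_n)\quad\text{and}\quad\sup_{\mathcal X}\inf_{|\mathcal Y|\le n}\Delta(\mathcal X,\mathcal Y)\quad\text{equal}\quad\frac{1/4+o(1)}{\log^* n}.$$

*(b) If $\hat\Delta$ ranges over measurable functions of the distance matrix of $n$ samples from $\mathcal X$, then*

$$\sup_{\mathcal Y}\inf_{\hat\Delta}\sup_{\mathcal X}\mathbb E\,|\hat\Delta-\Delta(\mathcal X,\mathcal Y)|=\frac{1/8+o(1)}{\log^* n}.$$

*For general $\kappa$, all three quantities have order $1/\log^* n$.*

*Proof.* See Appendix A.4. □

By the triangle inequality and the choice $\mathcal Y=\mathcal X$, part (a) is also the worst-case error of the plug-in estimator $\Delta(\hat{\mathcal X}_n,\mathcal Y)$. That estimator is therefore suboptimal by an asymptotic factor of exactly two. The extremal spaces depend on $n$, so the theorem is compatible with polynomial rates on a fixed manifold.

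**The fused objective.** Let $f,g$ be measurable feature maps from the two spaces into a set $M\subset\mathbb R^p$ of diameter at most $1$. The objective of Chung [2025] is

$$\mathcal L(\pi)=(1-\alpha)\,\mathbb E_\pi\|f(X)-g(Y)\|_2^2+\frac\alpha2\|D_{\mathcal X}T_\pi-T_\pi D_{\mathcal Y}\|_{\rm HS}^2.$$

Let $\mathcal L_n$ be the same objective for $n$ independent samples from each space.

**Theorem 2.** *Fix $\kappa$, $p$ and $0<\alpha\le1$. If $\hat\pi$ minimizes $\mathcal L_n$ to within $\varepsilon_{\rm opt}$, then, uniformly over spaces and features,*

$$\mathbb E\,\big|\mathcal L_n(\hat\pi)-\inf\mathcal L\big|\le\underbrace{\varepsilon_{\rm opt}}_{\text{Optimization error}}+\underbrace{\frac{2\alpha+o(1)}{(\log^* n)^2}}_{\text{Statistical error}}.$$

*Conversely, every estimator of $\inf\mathcal L$ from the sampled distances and features has worst-case expected error at least $(\alpha s_\kappa^2/4-o(1))/(\log^* n)^2$.*

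*Proof.* See Appendix A.5. □

The upper bound holds even when the two spaces are far apart, which is where Lemma 1(b) is needed. The lower bound already holds for two measures on one space with a common feature map. We do not determine the best constant in Theorem 2, or in Theorem 1 for general $\kappa$.

## 4 Comparison to the GW Distance

A standard rank argument shows that GW has no uniform rate. Let

$$\mathrm{GW}(\mathcal X,\mathcal Y)=\inf_\pi\|d_{\mathcal X}-d_{\mathcal Y}\|_{L^2(\pi\otimes\pi)}.$$

Give $\mathbb F_2^k$ the uniform measure and the metric $d(x,y)=\frac34+\frac14(-1)^{x\cdot y}$ for $x\ne y$. On $L^2(\pi)$, the kernel $(-1)^{x\cdot y}$ has $2^k$ singular values equal to $2^{-k/2}$. If $|\mathcal Y|\le n$, the kernel $d_{\mathcal Y}-\frac34$ has rank at most $n$. The Eckart–Young theorem gives

$$\mathrm{GW}(\mathcal X,\mathcal Y)\ge\tfrac14(1-n2^{-k})^{1/2}-2^{-k/2}.$$

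Letting $k\to\infty$, the worst-case error is at least $1/4$ for every $n$. By Theorem 1, the relaxation turns this into $(1/4+o(1))/\log^* n$.

## References

W. Arveson. Notes on extensions of C\*-algebras. *Duke Mathematical Journal*, 44, 1977.

J. Böker. Graph similarity and homomorphism densities. arXiv:2104.14213, 2021.

C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi. Convergent sequences of dense graphs I. *Advances in Mathematics*, 219, 2008.

J. Chung. Learning geometry preserving optimal transport plan via convex relaxation. Manuscript, 2025.

J. Chung, E. Song, W. H. Kim, and G. Park. Convex distance operator transport: A convex and geometry-preserving formulation. arXiv:2606.02047, 2026.

H. Cycon, R. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

J. Fox and L. M. Lovász. A tight lower bound for Szemerédi's regularity lemma. *Combinatorica*, 37, 2017.

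A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

F. Garbe and J. Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.

W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 7, 1997.

J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

G. Kozma, T. Meyerovitch, R. Peled, and W. Samotij. What does a typical metric space look like? arXiv:2104.01689, 2021.

P. K. Leung, R. Okada, and S. L.-H. Wong. The rate of convergence of empirical $(p,q)$-Gromov–Wasserstein distances. arXiv:2611.26499, 2026.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.

T. Vayer, L. Chapel, R. Flamary, R. Tavenard, and N. Courty. Fused Gromov–Wasserstein distance for structured objects. *Algorithms*, 13, 2020.

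Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. Sriperumbudur. Gromov–Wasserstein distances: Entropic regularization, duality and sample complexity. *Annals of Statistics*, 52, 2024.

## A Appendix

### A.1 Proof for Lemma 1

**Rank.** We have $|\mathcal P_{k+1}|\le|\mathcal P_k|m^{3|\mathcal P_k|}$. Hence $|\mathcal P_k|\le M_k$, where $M_0=m^3|\mathcal P_0|$ and $M_{k+1}=M_k^{M_k+1}\le2^{M_k^2}$. It follows that $4M_{k+1}^2\le2^{4M_k^2}$, which proves the bound on $N$.

**Part (a).** Put $\eta=m^{-3}$, $P_{-1}=0$ and $E_k=P_k-P_{k-1}$. The kernel of $KP_k$ at $(x,y)$ is the potential of the cell containing $y$, evaluated at $x$. By construction,

$$\|(I-P_{k+1})KP_k\|_{\rm HS}\le\eta.\tag{2}$$

With $C_k=E_{k+1}KP_k$, this gives

$$\|[K,P_k]-(C_k-C_k^*)\|_{\rm HS}\le2\eta.\tag{3}$$

The operators $C_k,C_k^*$, for $0\le k<m$, consist of disjoint collections of blocks $E_iKE_j$ with $(i,j)\ne(0,0)$. They are therefore orthogonal, and their squared norms sum to at most $\sigma^2$. Averaging (3) proves (a).

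**Part (b).** Set

$$Z=\sum_{j=0}^m\frac jmE_j,\qquad B=\frac2m\sum_{k=0}^{m-1}(C_k-C_k^*).$$

Then $\|B\|_{\rm HS}\le1/m$. Since $R_2=\sum_{j\le m}(1-j^2/m^2)E_j$, we have $R_2^2+Z^2\le I$. Thus $(u,v)\mapsto R_2u+Zv$ is a contraction, and

$$\|R_2\Gamma+ZBT\|_{\rm HS}^2\le\|\Gamma\|_{\rm HS}^2+m^{-2}.$$

It remains to compare $ZB$ with $[K,R_2]$. We have $ZC_k=\frac{k+1}mC_k$. Also,

$$(Z-\tfrac kmI)C_k^*=(Z-\tfrac kmI)P_{k-1}KE_{k+1}$$

has norm at most $\eta$ by (2). Together with (3), these identities yield

$$\Big\|ZB-[K,R_2]-m^{-2}\sum_k(C_k+C_k^*)\Big\|_{\rm HS}\le4\eta.$$

The sum has norm at most $\sigma\le1/2$, which proves (b). □

### A.2 Proof for Lemma 2

We use the weak regularity lemma in the following form.

**Lemma 4** (Frieze and Kannan, 1999). *Let $h_c$ be finitely many kernels with $\sum_c\|h_c\|_{\rm HS}^2\le1$, and let $\zeta>0$. Every finite partition $\mathcal Q$ has a refinement $\mathcal P$ with at most $4^{1/\zeta^2}|\mathcal Q|$ cells such that*

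$$|\langle\phi,(h_c-Ph_cP)\psi\rangle|\le\zeta$$

*for all $c$ and all measurable $\phi,\psi:S\to[0,1]$.*

Indeed, it suffices to test indicators, and refining by a violating pair of sets raises $\sum_c\|Ph_cP\|_{\rm HS}^2$ by more than $\zeta^2$.

**Boxes of metrics.** Let $s$ be even. Suppose that intervals $[a_{ij},b_{ij}]\subset[0,1]$, indexed by unordered pairs in $[s]$, satisfy

$$b_{ij}\le a_{ik}+a_{kj}\qquad\text{for distinct }i,j,k.\tag{4}$$

We claim that their lengths $w_{ij}$ satisfy

$$\sum_{i<j}w_{ij}^2\le\frac14\binom s2+\frac s2.\tag{5}$$

Relabel so that $w=w_{12}$ is largest. For $k>2$, add the inequalities $b_{1k}\le a_{12}+a_{2k}$ and $b_{2k}\le a_{12}+a_{1k}$. This gives $w_{1k}+w_{2k}\le2a_{12}\le2(1-w)$. Hence

$$w_{1k}^2+w_{2k}^2\le2w(1-w)\le\tfrac12.$$

Deleting the indices $1,2$ and inducting, as in Mantel's theorem, proves (5).

**Reduction to boxes.** The rounded function $d'=\lceil sd\rceil/s$ is a metric with values in $\{0,1/s,\dots,1\}$. Apply Lemma 4 to the indicators $h_c=\mathbf 1\{d'=c\}$, with trivial $\mathcal Q$ and $\zeta=s^{-13}$. Write $\bar h_c=Ph_cP$.

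Call $c$ *heavy* at $(x,y)$ if $\bar h_c(x,y)\ge s^{-2}$. A heavy value exists almost everywhere. Let $a(x,y)$ and $b(x,y)$ be the least and greatest heavy values. These are symmetric step functions, and $d'\notin[a,b]$ on a set of measure at most $(s+1)/s^2$.

Draw $X_1,\dots,X_s$ independently from $\mu$. If $c>c'+c''$, then

$$h_c(X_1,X_2)\,h_{c'}(X_1,X_3)\,h_{c''}(X_3,X_2)=0.$$

Replace the factors by their step averages one at a time. Each replacement changes the expectation by at most $\zeta$, as one sees by fixing the third variable. So the probability that all three values are heavy is at most $3\zeta s^6$.

By a union bound, the intervals $[a(X_i,X_j),b(X_i,X_j)]$ satisfy (4) except with probability at most $3\zeta s^9(s+1)^3=O(1/s)$. Taking expectations in (5) gives $\|b-a\|_{\rm HS}^2\le1/4+O(1/s)$. Therefore

$$\Big\|d'-\frac{a+b}2\Big\|_{\rm HS}^2\le\frac1{16}+O(1/s).$$

Finally, $|d-d'|\le1/s$, and $PdP$ is the best step approximation to $d$. Taking $s$ large proves the lemma. □

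### A.3 Proof for Proposition 2

Let $m=\log^* n$ be large, and put $q=2m+1$, $\eta=m^{-3}$ and $\delta=m^{-1/2}$. We construct a symmetric kernel $W$ with $|W|\le1$ on a finite set with uniform measure, such that

$$\varepsilon:=\|WT_\pi-T_\pi L\|_{\rm HS}\ge\frac{1-o(1)}m\tag{6}$$

for every symmetric kernel $L$ on at most $n$ weighted points and every coupling $\pi$. We then realize $W$ by a metric.

**Step 1: the construction.** Let $a_0=m^{10}$ and $a_{k+1}=2^{a_k}$, so that $a_m\ge n$. Take sets $V_k$ of size $2a_k^2$. Put $\Omega=\mathbb Z_q\times V_0$ and $r=2\lceil\log_2|\Omega|\rceil=O(\log m)$.

Choose a matrix $F:\Omega\times[r]\to\{\pm1\}$ with distinct rows and with all row and column sums zero. To obtain one, take $|\Omega|$ distinct words in $\{\pm1\}^{r/2}$ forming a set closed under negation, and replace each word $w$ by $(w,-w)$.

Next choose sign matrices $B_k:V_k\times V_{k-1}\to\{\pm1\}$ for $1\le k\le m$. Let $\mathcal F_k$ be the indexed family of functions on $V_k$ consisting of the columns of $B_k$ and the rows of $B_{k+1}$, whenever these matrices exist. With respect to uniform measure, we require the following to be at most $\eta$ in absolute value:

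- the mean of each member of $\mathcal F_k$;
- the inner product of any two members of $\mathcal F_k$ with different indices;
- the inner product of each member of $\mathcal F_0$ with each function $v\mapsto F((j,v),u)$.

Independent random signs meet these requirements with positive probability. Level $k$ has $O(16^{a_k})$ conditions. By Hoeffding's inequality, each fails with probability at most $2\exp(-\eta^2a_k^2)\le2\exp(-m^4a_k)$.

Let $S=[r]\times\mathbb Z_q\times V_0\times\dots\times V_m$, with uniform measure $\mu$. Write $x=(u_x,i_x,x_0,\dots,x_m)$ and $\omega_x=(i_x,x_0)$. With the mean-zero function $h(u)=(u-\frac{r+1}2)/r$, define

$$A_{-1}(x,z)=h(u_x),\qquad A_0(x,z)=F(\omega_x,u_z),$$

$$A_k(x,z)=\mathbf 1\{i_x-i_z=k\}\,B_k(x_k,z_{k-1}),\qquad1\le k\le m.$$

Set $W_k=A_k+A_k^*$, $G_k=A_k-A_k^*$, and

$$W=\delta(W_{-1}+W_0)+(1-3\delta)\sum_{k=1}^mW_k.$$

The residues $\pm1,\dots,\pm m$ are distinct, and $|h|\le1/2$. Hence $|W|\le1$.

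**Step 2: inner products.** Fix $L$ and $\pi$, and take $X,X'$ as in Lemma 3. Define the positive numbers

$$p_k=\mathbb P(i_X=i_{X'},\ X_k=X'_k),\qquad0\le k\le m.$$

Consider a kernel $H=\sum_{k=1}^m(c_kA_k+e_kA_k^*)$ with coefficients in $[-1,1]$. On the slice $\{i_z=j\}$, the function $H(x,\cdot)$ equals

$$\begin{cases}c_kB_k(x_k,z_{k-1})&\text{if }i_x-j=k,\\ e_kB_k(z_k,x_{k-1})&\text{if }i_x-j=-k,\\0&\text{if }i_x=j.\end{cases}$$

Thus it is a multiple of one member of some $\mathcal F_l$, evaluated at $z_l$. Two points $x,x'$ select the same indexed member exactly when $i_x=i_{x'}$ and their relevant coordinates agree. Otherwise the selected members have inner product at most $\eta$ in absolute value. For members at different levels, this follows from independence and the bound on their means.

Each slice has mass $1/q$. For two such kernels $H,H'$, we conclude that

$$\Big|\langle H,H'\rangle_\pi-\frac1q\sum_{k=1}^m(c_kc'_kp_k+e_ke'_kp_{k-1})\Big|\le\eta.\tag{7}$$

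The rows of $A_{-1}$, $A_{-1}^*$ and $A_0$ depend only on $u_z$. On a slice, a row of $A_0^*$ is a function $F((j,z_0),u)$. The first and third requirements therefore give

$$|\langle U,H\rangle_\pi|\le2\eta\qquad\text{for }U\in\{W_{-1},G_{-1},W_0,G_0\}.\tag{8}$$

**Step 3: the first and last levels.** We may assume $\varepsilon\le1/m$, since otherwise (6) holds. The zero means of $h$ and of the rows and columns of $F$ give

$$\langle W_0,G_{-1}\rangle_\pi=\langle W_{-1},G_0\rangle_\pi=0.$$

They also give

$$\langle W_{-1},G_{-1}\rangle_\pi=-\tfrac12\mathbb E\big(h(u_X)-h(u_{X'})\big)^2\le-\frac{\mathbb P(u_X\ne u_{X'})}{2r^2}.$$

Because the rows of $F$ are distinct,

$$\begin{aligned}\langle W_0,G_0\rangle_\pi&=\mathbb E\langle F(\omega_X,\cdot),F(\omega_{X'},\cdot)\rangle-\mathbb E\langle F(\cdot,u_X),F(\cdot,u_{X'})\rangle\\&\le-\frac2r(1-p_0)+2\,\mathbb P(u_X\ne u_{X'}).\end{aligned}$$

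Apply Lemma 3 with $G_{-1}$ and then with $G_0$. Using (8), $|G_{-1}|\le1$ and $|G_0|\le2$, we obtain

$$\mathbb P(u_X\ne u_{X'})\le\frac{2r^2(\varepsilon+2\eta)}\delta,\qquad1-p_0\le r\,\mathbb P(u_X\ne u_{X'})+\frac{r(\varepsilon+\eta)}\delta.$$

Thus $p_0=1-o(1)$. At the other end, $Y$ takes at most $n$ values, so

$$p_m\le\sum_y\nu(y)\sum_v\mathbb P(X_m=v\mid Y=y)^2\le\sum_y\max_v\mathbb P(X_m=v,Y=y)\le\frac n{|V_m|}=o(1).$$

**Step 4: the cost of descending from $p_0$ to $p_m$.** We claim that

$$\Sigma:=\sum_{k=1}^m\frac{(p_k-p_{k-1})^2}{p_k+p_{k-1}}\ge\frac{2-o(1)}m.\tag{9}$$

We may suppose $\Sigma\le2/m$. Then every increment has size at most $\beta=2/\sqrt m$. Consequently $p_k+p_{k-1}\le2t+\beta$ for every $t$ between $p_{k-1}$ and $p_k$. These intervals cover $[p_m,p_0]$. By Cauchy–Schwarz,

$$\sqrt{m\Sigma}\ge\sum_k\frac{|p_k-p_{k-1}|}{\sqrt{p_k+p_{k-1}}}\ge\int_{p_m}^{p_0}\frac{dt}{\sqrt{2t+\beta}}=\sqrt2-o(1),$$

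which proves (9). Now take the antisymmetric kernel

$$G=\sum_{k=1}^m\frac{p_k-p_{k-1}}{p_k+p_{k-1}}\,G_k.$$

By (7) and (8),

$$\langle W,G\rangle_\pi\ge(1-3\delta)\Sigma/q-2\eta,\qquad\langle G,G\rangle_\pi\le\Sigma/q+\eta.$$

By (9), $\Sigma/q\ge(1-o(1))m^{-2}$, so $\eta=o(\Sigma/q)$. Lemma 3 gives $\varepsilon\ge(1-o(1))\sqrt{\Sigma/q}$, which proves (6).

**Step 5: realization by a metric.** Let $t>0$ attain the maximum defining $s_\kappa$, and put $c=(\kappa(t)+\kappa(2t))/2$. For $x\ne z$, choose $d(x,z)=d(z,x)\in[t,2t]$ with

$$\kappa(d(x,z))=c+s_\kappa W(x,z).$$

Any such choice is a metric of diameter at most $1$. Its kernel differs from $c+s_\kappa W$ only on the diagonal, by at most $|S|^{-1/2}=o(1/m)$ in Hilbert–Schmidt norm. Every Markov operator intertwines the constant kernels $c$ on the two spaces. Applying (6) with $L=(D_{\mathcal Y}-c)/s_\kappa$ finishes the proof. □

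### A.4 Proof for Theorem 1

We first need a version, with features, of the graphon sampling lemma [Borgs et al., 2008].

**Lemma 5.** *Write $D=D_{\mathcal X}$ and $\hat D=D_{\hat{\mathcal X}_n}$. There is a sample-dependent coupling $Q\in\Pi(\mu,\hat\mu)$ such that*

$$\xi:=\|DT_Q-T_Q\hat D\|_{\rm op}+\int\|f(x)-f(x')\|_2\,dQ$$

*satisfies $\mathbb E\xi=O((\log n)^{-1/8})$. The constant depends only on $p$.*

*Proof.* Let $\zeta=(8/\log_2n)^{1/2}$. Start from $O(\zeta^{-p})$ cells on which $f$ varies by at most $\zeta$, and apply Lemma 4 to $K$. For large $n$, the resulting partition has at most $\sqrt n$ cells. Write $K=\bar K+U$ with $\bar K=PKP$. Then $|U|\le1$, and

$$\|U\|_{\rm op}^4\le\operatorname{Tr}U^4=\mathbb E\,U(X_1,X_2)U(X_2,X_3)U(X_3,X_4)U(X_4,X_1)\le4\zeta.$$

For the last step, fix $X_3,X_4$ and split the two test functions into positive and negative parts. The same kernel on $L^2(\hat\mu)$ has expected fourth-power trace at most $4\zeta+6/n$, since at most a $6/n$ fraction of index quadruples contain a repetition.

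Choose $Q$ so that its coordinates lie in different cells with probability $\tau=\frac12\sum_A|\mu(A)-\hat\mu(A)|$. Cauchy–Schwarz gives $\mathbb E\tau\le n^{-1/4}$. The feature term is at most $\zeta+\tau$.

Let $J,\hat J$ be the isometric embeddings of $L^2(\mu),L^2(\hat\mu)$ into $L^2(Q)$, so that $T_Q=J^*\hat J$. The contribution of $\bar K$ to $DT_Q-T_Q\hat D$ is $J^*V\hat J$, where

$$V((x,x'),(y,y'))=\bar K(x,y)-\bar K(x',y').$$

This kernel has Hilbert–Schmidt norm at most $\sqrt{2\tau}$. Adding the two contributions of $U$ proves the lemma. □

**Part (a).** Put $\rho=(\log n)^{-1/16}$, so that $\log^*(1/\rho)=\log^* n-O(1)$. By Lemma 5 with constant features, $\Delta_{\rm op}(\mathcal X,\hat{\mathcal X}_n)\le\rho$ except with probability $O(\rho)$. Proposition 1 and $\Delta\le1$ give the upper bound for the sampling error. The approximation error is at most the sampling error, and Proposition 2 bounds it from below.

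**Part (b), upper bound.** Round the sampled distances up to multiples of $1/n$, and call the resulting space $\tilde{\mathcal X}$. Let

$$\mathcal C=\{\mathcal Z:\Delta_{\rm op}(\mathcal Z,\tilde{\mathcal X})\le2\rho\}.$$

Define $\hat\Delta$ as the midpoint of the infimum and supremum of $\Delta(\mathcal Z,\mathcal Y)$ over $\mathcal C$. It is measurable because the rounded matrix takes finitely many values.

By Proposition 1, $\mathcal C$ has $\Delta$-diameter at most $(1/4+o(1))/\log^* n$. It contains $\mathcal X$ with probability $1-O(\rho)$. On that event the error is at most half the diameter, and it is always at most $1$.

**Part (b), lower bound.** Let $\mathcal Y=(S,d,\mu)$ be the space from Proposition 2 for $n^3$ points. Compare two hypotheses:

- $H_0$: $\mathcal X=\mathcal Y$.
- $H_1$: $\mathcal X$ is the empirical space of $n^3$ unobserved independent draws from $\mu$.

Under $H_0$ the target is zero. Under $H_1$ it is always at least $a=(s_\kappa-o(1))/\log^* n$.

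Under $H_1$, the $n$ observations use distinct hidden draws except with probability at most $1/n$. On that event they have law $\mu^{\otimes n}$. The two observation laws are thus within $1/n$ in total variation. Since $|t|+(a-t)_+\ge a$ for every real $t$, the two risks sum to at least $a(1-1/n)$. One of them is at least half of this.

For general $\kappa$, the same lower bounds apply. The upper bounds follow from Proposition 1 with constant $1/2$, using the plug-in estimator in part (b). □

### A.5 Proof for Theorem 2

**Upper bound.** Put $\ell=\log^* n$ and $m=\ell-\lceil\sqrt\ell\rceil$. Apply Lemma 1 with a partition $\mathcal P_0$ of $O(m^{3p})$ cells on which $f$ varies by at most $m^{-3}$. For large $n$, we have $N\le(\log n)^{1/8}$. Take $Q$ and $\xi$ from Lemma 5, and set $\Theta=DT_Q-T_Q\hat D$.

Let $L$ be the operator of an arbitrary second space. We transfer plans in both directions.

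If $T$ couples $\hat{\mathcal X}_n$ to the second space, put $\Gamma=\hat DT-TL$ and $T'=R_2T_QT$. Then

$$\Gamma':=DT'-T'L=R_2T_Q\Gamma+[D,R_2]T_QT+R_2\Theta T.$$

If instead $T$ couples $\mathcal X$ to the second space, put $\Gamma=DT-TL$ and $T'=T_Q^*R_2T$. Then

$$\Gamma':=\hat DT'-T'L=T_Q^*\big(R_2\Gamma+[D,R_2]T\big)-\Theta^*R_2T.$$

In both cases, Lemma 1(b) and $\|R_2\|_{\rm HS}\le\sqrt N$ give

$$\|\Gamma'\|_{\rm HS}\le\big(\|\Gamma\|_{\rm HS}^2+m^{-2}\big)^{1/2}+e,\qquad e=\tfrac12m^{-2}+4m^{-3}+\sqrt N\,\xi.$$

For $0\le x\le1$ and $y\ge0$, the inequality $x\le y+e$ implies $x^2\le y^2+2e$. Since $\|\Gamma'\|_{\rm HS}\le1$, we get

$$\|\Gamma'\|_{\rm HS}^2\le\|\Gamma\|_{\rm HS}^2+2m^{-2}+8m^{-3}+2\sqrt N\,\xi.$$

The operator $R_2$ moves mass only within cells of $\mathcal P_0$. As $M$ has diameter at most $1$, either transfer changes the feature cost by at most $2(m^{-3}+\xi)$.

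Replacing $\mathcal X$ by $\hat{\mathcal X}_n$ therefore changes the optimal value by at most

$$\alpha m^{-2}+O(m^{-3}+\sqrt N\,\xi),$$

simultaneously for all second spaces and their features. Moreover,

$$\mathbb E[\sqrt N\,\xi]=O((\log n)^{-1/16})=o(m^{-2}).$$

Apply this once to each marginal and add $\varepsilon_{\rm opt}$. Since $m=(1-o(1))\log^* n$, the upper bound follows.

**Lower bound.** Use the hypotheses of Appendix A.4, with any fixed common feature map. The second sample is independent of the first and has the same law under both hypotheses. Under $H_0$, the identity coupling gives $\inf\mathcal L=0$. Under $H_1$, the feature cost is nonnegative, so $\inf\mathcal L\ge\alpha a^2/2$. The same total variation argument gives worst-case risk at least

$$\frac{\alpha a^2}4\Big(1-\frac1n\Big)=\frac{\alpha s_\kappa^2/4-o(1)}{(\log^* n)^2}.\qquad\square$$
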